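# The Implicit Bias of a Shallow Neural Network Determines Its Non-linearity, with Elliptic Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, a wide shallow network fits data by an interpolant of least norm. This norm is set by the activation function and by the density from which the biases are drawn. For a flat, improper density, Sahs, Pyle, Anselmi and Patel showed that only the modulus of the activation's Fourier transform matters. We ask the inverse question for proper densities: when do two networks learn the same function from every dataset? We answer it completely for densities with exponential tails and for non-polynomial activations whose Fourier transform is a function away from the origin. First, we show that apart from elementary symmetries there is exactly one family of such pairs. It is built from the Weierstrass $\sigma$-function of a possibly degenerate elliptic curve. Second, we deduce that ReLU, SoftPlus, GELU and the logistic function are determined by the implicit bias, together with the unknown bias density. Finally, we show that Gaussian biases make every activation in our class identifiable, whereas uniform biases do not. The results hold for unit-norm and for Gaussian weights, and in the Gaussian case also for the neural tangent kernel.

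## I. Introduction

An overparameterized network can fit its training data in many ways, and its *implicit bias* is the rule by which training selects one of them. For shallow networks in the kernel regime this rule is explicit. Univariate ReLU networks minimize a weighted norm of the second derivative [1], and multivariate ones minimize a seminorm built from the Radon transform [2].

Sahs et al. [3] extended this picture to general activations $\phi$. When the zero-planes of the neurons are spread with a flat density, a frequency $\mathbf k\in\mathbb R^D$ is penalized by $|\mathbf k|^{D-1}/|\mathcal F[\phi](|\mathbf k|)|^2$. They propose designing $\phi$ from a desired penalty, and note that this leaves the phase of $\mathcal F[\phi]$ free. For example, the step function and $\log|z|$ have proportional penalties. They also note that a proper density has no direct place in their Fourier formula.

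Actual initializations are proper, and this raises an inverse problem. Does the freedom of phase survive? Can a change of activation be compensated by a change of initialization? If we see what a network learns from every dataset, do we know which network it is?

Existing answers concern coarser information. For inputs on a sphere and Gaussian weights, the kernel sees only the squared Hermite coefficients of $\phi$ [4], which has been used to construct activations with a prescribed kernel [5]. Other work compares the function spaces of different networks up to equivalence of norms [6]. We consider exact agreement on all of $\mathbb R^D$, with both the activation and the bias density unknown.

The closest earlier results come from signal processing. Our problem reduces to recovering a signal from its second moment under random shifts and reflections. For signals on a finite cycle, recovery from low-order moments is known under shifts [7], and under shifts and reflections when the signal and the distribution are generic [8]. Genericity does not help here. Symmetric weights force a non-generic distribution, and most activations in use are even or odd up to a polynomial. We therefore determine the exceptional set itself.

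**Main Contributions.**

- We express equality of implicit biases as one functional equation, in which the bias density couples different frequencies (Sections II and III-A).
- We find all its solutions, with no regularity assumption on the competing activation beyond a growth bound (Section III-B). The non-elementary ones are parameterized by a real cubic curve with two marked points, and by two free factors.
- We show that the usual activations are identifiable under every initialization in our class, and that all our activations are identifiable under Gaussian biases (Section III-C).
- We give two exceptional pairs that can be checked by hand. In the first, one network has uniform biases. In the second, both have symmetric biases (Section IV).

Two ideas are borrowed. Reflecting one factor of a convolution is the classical way to preserve a Fourier modulus [9]. Expanding a functional equation until the differential equation of $\wp$ appears is a standard method in integrable systems [10], [11]. Proofs are collected in the Appendix.

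## II. Networks and Their Symmetries

Throughout, $D\ge2$. An *activation* is a measurable function $\phi:\mathbb R\to\mathbb R$, not almost everywhere zero, with

$$\int\phi(z)^2(1+|z|)^{-m}\,dz<\infty\quad\text{for some }m. \tag{1}$$

A *bias density* is a probability density with $\eta(\gamma)\le Ce^{-c|\gamma|}$ for some $C,c>0$. A *network* is a pair $(\phi,\eta)$.

Its neurons are $\phi(\langle\mathbf w,\mathbf x\rangle-\gamma)$, with $\gamma\sim\eta$ independent of $\mathbf w$. The weight $\mathbf w$ is either uniform on $\mathbb S^{D-1}$, as in [3], or standard Gaussian. Two networks are always compared under the same weight law.

We write $\mathcal F[\phi](u)=\int\phi(z)e^{-iuz}dz$, in the sense of tempered distributions. An activation is *regular* if it is not a polynomial and $\mathcal F[\phi]$ is a locally integrable function on $\mathbb R\setminus\{0\}$. This allows jumps, logarithmic singularities and gaps in the spectrum. It excludes pure sinusoidal components.

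### A. Equivalent Networks

At infinite width, training the output weights from zero selects the interpolant that minimizes

$$\|f\|^2\triangleq\min\big\{\mathbb E\,c(\mathbf w,\gamma)^2:\ f(\mathbf x)=\mathbb E\,[c(\mathbf w,\gamma)\,\phi(\langle\mathbf w,\mathbf x\rangle-\gamma)]\big\}.$$

This is the norm of the reproducing kernel Hilbert space with kernel

$$K_\phi(\mathbf x,\mathbf x')\triangleq\mathbb E\,[\phi(\langle\mathbf w,\mathbf x\rangle-\gamma)\,\phi(\langle\mathbf w,\mathbf x'\rangle-\gamma)].$$

Two networks are *equivalent* if they can interpolate the same finite datasets and select the same interpolant for each. Tildes will mark the objects of the second network.

Three *elementary moves* preserve the equivalence class:

- *scaling*, $(\phi(z),\gamma)\mapsto(c\,\phi(z),\gamma)$ with $c\neq0$;
- *translation*, $(\phi(z),\gamma)\mapsto(\phi(z+t),\gamma+t)$;
- *mirroring*, $(\phi(z),\gamma)\mapsto(\phi(-z),-\gamma)$.

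### B. Reduction to One Dimension

Since $\mathbf w$ and $-\mathbf w$ have the same law, $K_\phi(\mathbf x,\mathbf x')=\mathbb E\,\kappa(\langle\mathbf w,\mathbf x\rangle,\langle\mathbf w,\mathbf x'\rangle)$, where

$$\kappa(s,t)\triangleq\tfrac12\,\mathbb E\big[\phi(s-\gamma)\phi(t-\gamma)+\phi(-s-\gamma)\phi(-t-\gamma)\big].$$

When all parameters are trained, the relevant kernel is the neural tangent kernel $\Theta\triangleq K_\phi+(1+\langle\mathbf x,\mathbf x'\rangle)K_{\phi'}$ [12].

**Lemma 1.** *The following conditions are equivalent:*

1. *the two networks are equivalent;*
2. *$K_{\tilde\phi}=cK_\phi$ for some $c>0$;*
3. *$\tilde\kappa=c\kappa$ for some $c>0$.*

*If the weights are Gaussian, and both activations are locally absolutely continuous with derivatives satisfying (1), they are also equivalent to $\tilde\Theta=c\,\Theta$ for some $c>0$.*

In particular, equivalence depends neither on $D$ nor on which of the two weight laws is used.

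## III. Kernel Regime

### A. Fourier Interpretation

Let $A\triangleq\mathcal F[\phi]$ and $B\triangleq\mathcal F[\eta]$. The function $B$ is analytic in a strip around $\mathbb R$, and $B(0)=1$. After a scaling, equivalence means $\kappa=\tilde\kappa$. The Fourier transform of this identity is

$$
\begin{aligned}
&A(u)A(v)B(u+v)+A(-u)A(-v)B(-u-v)\\
&\qquad=\tilde A(u)\tilde A(v)\tilde B(u+v)+\tilde A(-u)\tilde A(-v)\tilde B(-u-v).
\end{aligned}\tag{2}
$$

Here $A(u)A(v)$ is a tensor product of distributions.

A flat density corresponds formally to $B\propto\delta$. It confines (2) to the line $u+v=0$, where only $|A|^2$ is visible. A proper density opens a neighborhood of this line, in which the phase of $A$ appears.

Suppose the phase is an odd real-analytic function $\theta$. Dividing the modulus out of one side of (2) leaves twice the function

$$R(u,v)\triangleq\operatorname{Re}\big[e^{i(\theta(u)+\theta(v))}B(u+v)\big]. \tag{3}$$

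**Lemma 2.** *Let $\eta$ have mean zero and cumulants $\nu_2,\nu_3,\nu_4$, and let $p=\theta'$. Then $R$ determines the two functions*

$$\nu_2+p^2\qquad\text{and}\qquad pp''+2p^4+4\nu_3\,p-\nu_4. \tag{4}$$

Up to sign, $p(u)$ is the group delay: the distance from the zero-plane at which the activation places frequency $u$. The first invariant says that a larger squared delay can be paid for by a smaller bias variance. The second restricts this trade to solutions of a differential equation.

### B. Classification

Fix real numbers $g_2,g_3$. Let $\wp,\zeta,\sigma$ be the Weierstrass functions with these invariants [13, Ch. XX], and let $\Lambda$ be the zero set of $\sigma$. We allow $g_2^3=27g_3^2$. In that case $\sigma(u)=u$, or $\sigma(u)=e^{c^2u^2/6}\sin(cu)/c$ with $c$ real or imaginary.

An *elliptic datum* consists of $g_2,g_3$ and two points $a,b\in\mathbb C\setminus\Lambda$ such that

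$$\wp(a),\wp(b)\ \text{are real and distinct},\qquad \wp'(a),\wp'(b)\in i\mathbb R\setminus\{0\}.$$

It defines the filters

$$F_a(u)\triangleq e^{-\zeta(a)u}\,\frac{\sigma(a+u)}{\sigma(a)},\qquad H_{a,b}(u)\triangleq e^{(\zeta(a)+\zeta(b))u}\,\frac{\sigma(a+b-u)}{\sigma(a+b)}.$$

**Theorem 1.** *Let $(\phi,\eta)$ and $(\tilde\phi,\tilde\eta)$ be networks, with $\phi$ regular. They are equivalent if and only if, after elementary moves, one of the following holds.*

**(a) Identity.** *$\tilde\phi=\phi$ and $\tilde\eta=\eta$.*

**(b) Folding.** *$\tilde\phi=\phi$ is even or odd, and $|\gamma|$ has the same law under $\eta$ and $\tilde\eta$.*

**(c) Offset.** *$\tilde\eta=\eta$ and $\tilde\phi=\phi-2c$, where $c$ is a constant for which $\phi*\eta-c$ is odd.*

**(d) Elliptic pair.** *For some elliptic datum, some even or odd distribution $G$, and some even real-analytic function $Z$,*

$$
\begin{aligned}
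\mathcal F[\phi]&=G\,F_a\,F_b, &\mathcal F[\eta]&=Z\,H_{a,b},\\
\mathcal F[\tilde\phi]&=G\,F_a\,F_{-b}, &\mathcal F[\tilde\eta]&=Z\,H_{a,-b}.
\end{aligned}\tag{5}
$$

*If the networks are equivalent and $\eta,\tilde\eta$ have the same variance, then one of (a)–(c) holds. Every elliptic datum is realized by a pair of networks with regular activations.*

In cases (a)–(c), the activation is unchanged up to elementary moves and an additive constant. So for a fixed proper initialization, the arbitrary phase of the flat theory disappears.

In case (d) the shape of the activation changes. Since $F_{-b}(u)=F_b(-u)$, one convolution factor of $\phi$ is reflected. Reflecting any factor preserves the spectral penalty of [3]. For the factors in (5), a change of bias density restores the entire kernel.

### C. Identifying the Activation Function

**Corollary 1.** *Let $\phi$ be regular. Suppose that a translate of $\phi$ is the sum of a polynomial and an even or odd function, or that $\phi(z)=(z)_+^\alpha$ with $\alpha>0$. Then, for every $\eta$, each network equivalent to $(\phi,\eta)$ falls under (a) or (b).*

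Table I lists the consequences. In its first three rows (b) is impossible, because no translate of the activation is even or odd.

**Table I.** What the implicit bias determines, up to elementary moves.

| Activation | Form | Determined |
|---|---|---|
| Step, logistic | constant + odd | $\phi$ and $\eta$ |
| ReLU, SoftPlus, GELU, SiLU | linear + even | $\phi$ and $\eta$ |
| Power ReLU | $(z)_+^\alpha$, $\alpha>0$ | $\phi$ and $\eta$ |
| tanh, erf, arctan | odd | $\phi$ and the law of $\lvert\gamma\rvert$ |
| Gaussian, sinc, $\log\lvert z\rvert$ | even | $\phi$ and the law of $\lvert\gamma\rvert$ |

In particular, no choice of two bias densities makes the step function and $\log|z|$ equivalent.

Identifiability can also be enforced through the initialization.

**Corollary 2.** *Let $(\phi,\eta)$ and $(\tilde\phi,\tilde\eta)$ be equivalent, with $\phi$ regular. Then (a) or (b) holds under either of the following conditions:*

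1. *$\eta$ is Gaussian;*
2. *$\eta$ has compact support, and both $\eta$ and $\tilde\eta$ are symmetric about their means.*

The two examples below show that the second condition needs both the symmetry of $\tilde\eta$ and the compact support.

## IV. Examples

Let $\psi$ be any regular even or odd activation, such as $|z|$ or $\tanh z$. Suppose that $\gamma$ is discrete and that

$$\phi(s-\gamma)=\sum_{n\in\mathbb Z+1/2}c_n(\gamma)\,\psi(s-n).$$

Then $2\kappa(s,t)=\sum_{n,n'}N_{nn'}\,\psi(s-n)\psi(t-n')$, where

$$N_{nn'}=\mathbb E\,[c_nc_{n'}+c_{-n}c_{-n'}].$$

It is therefore enough to match the matrices $N$. Adding the same independent symmetric variable to both biases preserves (2), and lets us replace the discrete laws by densities.

**Example 1 (uniform biases).** The following networks are equivalent:

$$
\begin{aligned}
\phi(z)&=2\psi(z+1)+3\psi(z)-2\psi(z-1), &\eta&=\tfrac12\mathbb 1_{[-1,1]},\\
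\tilde\phi(z)&=\psi(z+1)-4\psi(z-1), &\tilde\eta&=\tfrac45\mathbb 1_{[-1,0]}+\tfrac15\mathbb 1_{(0,1]}.
\end{aligned}
$$

Each bias is a variable with values $\mp\frac12$ plus an independent uniform variable on $[-\frac12,\frac12]$. On $n=-\frac32,\dots,\frac32$, the first network has coefficient vectors $(2,3,-2,0)$ and $(0,2,3,-2)$, each with probability $\frac12$. The second has $(1,0,-4,0)$ and $(0,1,0,-4)$, with probabilities $\frac45$ and $\frac15$. Both give

$$N=\begin{pmatrix}4&0&-4&0\\0&13&0&-4\\-4&0&13&0\\0&-4&0&4\end{pmatrix}.$$

The reflected factor is visible in $2+3x-2x^2=(1+2x)(2-x)$ and $1-4x^2=(1+2x)(1-2x)$.

**Example 2 (symmetric biases).** Let $\Gamma(t)=e^{-t^2/2}\sin(\pi t/2+\pi/4)$, and set

$$\phi(z)=\sum_{m\in\mathbb Z}\Gamma(m)\psi(z-m),\qquad\tilde\phi(z)=\sum_{m\in\mathbb Z+1/2}\Gamma(m)\psi(z-m).$$

Give the bias probabilities proportional to $e^{-\gamma^2}$, on $\mathbb Z+\frac12$ for $\phi$ and on $\mathbb Z$ for $\tilde\phi$. In both cases $c_n(\gamma)=\Gamma(n-\gamma)$, and so

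$$N_{nn'}\propto\cos\frac{\pi(n-n')}2\;e^{-(n^2+n'^2)/2}\sum_\gamma e^{-2\gamma^2+(n+n')\gamma}.$$

If $n-n'$ is odd, this vanishes. Otherwise $n+n'$ is odd, and the map $\gamma\mapsto(n+n')/2-\gamma$ preserves the summand and exchanges $\mathbb Z$ with $\mathbb Z+\frac12$. The two matrices are therefore proportional. Adding a centered Gaussian to both biases gives equivalent networks with smooth, symmetric, sub-Gaussian densities.

Both examples are elliptic pairs. Indeed, in cases (a)–(c) we would have $\tilde\phi(z)=c\,\phi(\pm z+t)+c'$. The coefficient sequences have analytic Fourier transforms, and $\mathcal F[\psi]\neq0$ on a set of positive measure. The two sequences would then agree up to scaling, translation and reflection. But their non-zero entries have spacing $1$ for $\phi$ and spacing $2$ for $\tilde\phi$.

## V. Discussion

Under a proper initialization, the phase of the activation is part of the implicit bias. The design procedure of [3] fixes the modulus, and the phases it leaves open generally give different learning rules. For the usual activations, the learning rule determines the activation outright.

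The necessity part of Theorem 1 also applies to anisotropic zero-plane densities on $\mathbb S^{D-1}\times\mathbb R$. If two such networks have proportional kernels, averaging over rotations gives proportional kernels for the isotropic networks with the same $\gamma$-marginals.

Regularity cannot simply be dropped. With $\gamma$ uniform on $[-\pi,\pi]$, the activations $|z|+\sin z\pm\sin2z$ are equivalent, because all cross terms in $\kappa$ vanish. They have the same bias density, yet they fall under none of (a)–(c).

Our results concern exact agreement on the whole input space. We do not address stability, bounded input domains or heavy-tailed biases. It would also be interesting to train an elliptic pair in the adaptive regime, since any difference between its members must come from effects beyond the infinite-width kernel.

## Appendix

### A. Reduction and Fourier Interpretation

*Proof of Lemma 1.* By (1) and the bound on $\eta$, the map $s\mapsto\phi(s-\cdot)$ is continuous into $L^2(\eta)$, with polynomially growing norm. Hence $\kappa$ and $K=K_\phi$ are continuous and of polynomial growth. Clearly 3 implies 2, and 2 implies 1.

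Assume 1. The one-point dataset $(\mathbf x',1)$ can be interpolated exactly when $\mathbf x'$ lies in $U=\{\mathbf x:K(\mathbf x,\mathbf x)>0\}$. Its interpolant is $K(\cdot,\mathbf x')/K(\mathbf x',\mathbf x')$. Thus $\tilde U=U$, and $\tilde K(\cdot,\mathbf x')=c(\mathbf x')K(\cdot,\mathbf x')$ with $c>0$ on $U$. By symmetry of the kernels, $c(\mathbf x)=c(\mathbf x')$ whenever $K(\mathbf x,\mathbf x')\ne0$. So $c$ is locally constant.

The support of $\langle\mathbf w,\mathbf x\rangle$ increases with $|\mathbf x|$. Hence $U$ is $\mathbb R^D$ or the exterior of a closed ball, possibly of radius zero, and is connected because $D\ge2$. Both kernels vanish when an argument lies outside $U$. This proves 2.

Assume 2, and let $\Delta=\tilde\kappa-c\kappa$. For a positive definite $2\times2$ matrix $\Sigma$, let $J(\Sigma)$ be the mean of $\Delta$ under $\mathcal N(0,\Sigma)$. A Gaussian weight is a uniform direction times an independent radius, so 2 holds for Gaussian weights in either setting. Since $D\geq2$, every $\Sigma$ is the Gram matrix of two inputs. Thus $J=0$.

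Even the vanishing of $J$ on an open set forces $\Delta=0$. Differentiate $\int_{\mathbb R^2}\Delta(z)e^{-z^\top Pz}dz=0$ in the entries of $P$. This shows that all moments of even degree of $\Delta(z)e^{-z^\top Pz}$ vanish. Those of odd degree vanish because $\Delta(-z)=\Delta(z)$. The Fourier transform of this function is entire, so it is zero. This proves 3.

Finally, the function $\kappa$ of $\phi'$ is $\partial_s\partial_t$ of that of $\phi$, in the sense of distributions. So 3 implies $\tilde\Theta=c\,\Theta$. Conversely, let $\rho=\Sigma_{12}$. The derivatives $\partial_\rho$ and $\partial_s\partial_t$ agree on the Gaussian density, so $\tilde\Theta=c\,\Theta$ says that

$$\partial_\rho\big[(1+\rho)J\big]=0.$$

When $\Sigma_{11}\Sigma_{22}>1$, the range of $\rho$ contains $-1$. Hence $J=0$ on this open set, and 3 follows. ∎

*Proof of Lemma 2.* Put $u=x+\omega/2$ and $v=-x+\omega/2$. Since $\theta$ is odd,

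$$\theta(u)+\theta(v)=p(x)\,\omega+p''(x)\,\omega^3/24+O(\omega^5).$$

Also $\log B(\omega)=-\nu_2\omega^2/2+i\nu_3\omega^3/6+\nu_4\omega^4/24+O(\omega^5)$. Using $\log\cos y=-y^2/2-y^4/12+O(y^6)$, we obtain

$$\log R=-(\nu_2+p^2)\frac{\omega^2}2-\big(pp''+2p^4+4\nu_3p-\nu_4\big)\frac{\omega^4}{24}+O(\omega^5).\qquad∎$$

### B. The Weierstrass Filters

We use the following standard facts [13, Ch. XX]. In the degenerate cases they follow from the explicit formulas for $\sigma$.

The function $\sigma$ is odd, is entire in $(u,g_2,g_3)$, and satisfies $|\sigma(u)|\le Ce^{C|u|^2}$. We have $\zeta=\sigma'/\sigma$ and $\wp=-\zeta'$, and $\Lambda$ is the period group of $\wp$. The map $(\wp,\wp')$ is a bijection from the non-zero points of $\mathbb C/\Lambda$ onto the non-singular points of $y^2=4x^3-g_2x-g_3$. The non-constant solutions of $P'^2=4P^3-g_2P-g_3$ are the translates of $\wp$. Finally,

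$$\zeta(a+b)-\zeta(a)-\zeta(b)=\frac12\,\frac{\wp'(a)-\wp'(b)}{\wp(a)-\wp(b)}. \tag{6}$$

Call $f$ *Hermitian* if $\overline{f(u)}=f(-u)$ for real $u$.

**Lemma 3.** *For an elliptic datum, none of $2a$, $2b$, $a+b$, $a-b$ lies in $\Lambda$, and $2b\in i\mathbb R+\Lambda$. The functions $F_a$, $F_{\pm b}$ and $H_{a,\pm b}$ are Hermitian. The functions $H_{a,b}$ and $H_{a,-b}$ have no common zero. The function $F_a$ has no real zero, and*

$$2(\arg F_a)'(u)=\frac{i\wp'(a)}{\wp(u)-\wp(a)}. \tag{7}$$

*The same holds for $F_b$.*

*Proof.* The first claim follows from $\wp'(a),\wp'(b)\ne0$ and $\wp(a)\neq\wp(b)$. The points $b$ and $-\bar b$ have the same image under $(\wp,\wp')$, so $b\equiv-\bar b$ modulo $\Lambda$. Thus $2b\equiv b-\bar b\in i\mathbb R$. Likewise $a\equiv-\bar a$.

We have $F_a(0)=1$, $F_a'(0)=0$ and $(\log F_a)''(u)=-\wp(a+u)$. So $F_a$ depends only on $a$ modulo $\Lambda$, and for real $u$,

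$$\overline{F_a(u)}=F_{\bar a}(u)=F_{-a}(u)=F_a(-u).$$

This argument also applies to $\pm b$ and $a\pm b$. By (6), $H_{a,\pm b}(u)=e^{it_\pm u}F_{a\pm b}(-u)$ with $t_\pm$ real, so these functions are Hermitian. Their zero sets $a\pm b+\Lambda$ are disjoint.

If $u$ were a real zero of $F_a$, then so would be $-u$, which would give $2a\in\Lambda$. Finally, $2i(\arg F_a)'(u)=\zeta(a+u)+\zeta(a-u)-2\zeta(a)$, and (6) gives (7). ∎

The next identity is of a classical type, and we include its short proof.

**Lemma 4.** *Let*

$$T(a,b)\triangleq\sigma(a+u)\,\sigma(a+v)\,\sigma(b+u)\,\sigma(b+v)\,\frac{\sigma(a+b-u-v)}{\sigma(a+b)}.$$

*Then $T(a,b)+T(-a,-b)=T(a,-b)+T(-a,b)$.*

*Proof.* By continuity, we may assume that $\Lambda$ has rank two and that $a$, $b$ and $\omega=u+v$ are generic. Fix $\omega$, and let $\Psi(u)$ be the difference of the two sides. The function

$$u\mapsto\frac{\sigma(a+u)\sigma(a+\omega-u)}{\sigma(u)\sigma(\omega-u)}$$

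is elliptic, because its zeros and its poles have the same sum. Hence $\Psi(u)/(\sigma(u)\sigma(\omega-u))^2$ is elliptic, with at most four poles counted with multiplicity.

At $u=-a$ the terms $T(a,\pm b)$ vanish, and both terms $T(-a,\pm b)$ equal $\sigma(-2a)\sigma(v-a)\sigma(b+v)\sigma(b-v)$. So $\Psi(-a)=0$. Moreover, $\Psi$ changes sign under $a\mapsto-a$, and is invariant under $a\leftrightarrow b$ and under $u\leftrightarrow v$. It therefore vanishes at the eight points $\pm a,\ \pm b,\ \omega\pm a,\ \omega\pm b$, and so vanishes identically. ∎

### C. Theorem 1: Sufficiency and Existence

In case (b), $\phi(-s-\gamma)\phi(-t-\gamma)=\phi(s+\gamma)\phi(t+\gamma)$. So $\kappa$ depends only on the law of $|\gamma|$.

In case (c), let $m=\phi*\eta-c$. Then

$$\kappa(s,t)-\tilde\kappa(s,t)=c\,[m(s)+m(-s)+m(t)+m(-t)]=0.$$

In case (d), the exponential factors cancel, and the left side of (2) becomes

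$$G(u)G(v)\,Z(u+v)\,\frac{T(a,b)+T(-a,-b)}{\sigma(a)^2\sigma(b)^2}.$$

The right side is the same expression with $b$ replaced by $-b$. They agree by Lemma 4.

To realize a given datum, take $G(u)=e^{-Lu^2}$ with $L$ large. Then $GF_aF_{\pm b}$ are Hermitian Schwartz functions, so they define regular activations. By a shift of contour, $GH_{a,\pm b}$ are the Fourier transforms of real functions $\mu_\pm$ with $\int\mu_\pm=1$ and $|\mu_\pm(t)|\le Ce^{-|t|}$. For small $\epsilon>0$,

$$\int\mu_\pm(t)\,e^{-\epsilon|\gamma-t|}\,dt\ \ge\ e^{-\epsilon|\gamma|}\Big(1-\int|\mu_\pm(t)|\,(e^{\epsilon|t|}-1)\,dt\Big)>0.$$

The convolutions of $\mu_\pm$ with $\frac\epsilon2e^{-\epsilon|\gamma|}$ are therefore bias densities. They satisfy (5) with $Z(u)=e^{-Lu^2}/(1+u^2/\epsilon^2)$.

### D. Theorem 1: Necessity

Assume (2). For a function or distribution $f$, write $f^-(u)=f(-u)$. Set

$$(A_1,\dots,A_4)=(A,A^-,\tilde A,\tilde A^-),\qquad(B_1,\dots,B_4)=(B,B^-,-\tilde B,-\tilde B^-).$$

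Then (2) reads $\sum_jA_j(u)A_j(v)B_j(u+v)=0$.

**Step 1: From distributions to analytic functions.** Let $\mathcal O$ be the ring of real-analytic functions $\mathbb R\to\mathbb C$, which is an integral domain. Define

$$\mathcal M=\Big\{\ell\in\mathcal O^4:\sum_j\ell_jA_j=0\Big\},\qquad\mathcal V=\Big\{f\in\mathcal O^4:\sum_j\ell_jf_j=0\ \text{ for all }\ell\in\mathcal M\Big\}.$$

Ranks are taken over the fraction field of $\mathcal O$. If $\ell\in\mathcal O^4$ annihilates $\mathcal V$, then linear algebra over this field gives $q\ell\in\mathcal M$ for some non-zero $q\in\mathcal O$. The zeros of $q$ are isolated. Hence

$$\ell\text{ annihilates }\mathcal V\quad\Longrightarrow\quad\sum_j\ell_jA_j\text{ has discrete support}. \tag{8}$$

Since $\phi$ is regular, $A$ does not have discrete support. So $\mathcal V\neq0$.

For a test function $\chi$, the functions $\ell_j^\chi(u)=\langle A_j,B_j(u+\cdot)\chi\rangle$ are analytic, and (2) says that $\ell^\chi\in\mathcal M$. Pairing with $f\in\mathcal V$ and letting $\chi$ vary gives

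$$\sum_jf_j(u)\,B_j(u+\cdot)\,A_j=0\qquad\text{for every }u\in\mathbb R. \tag{9}$$

For fixed $u$, the coefficients in (9) form another element of $\mathcal M$. Therefore, for all $f,f^*\in\mathcal V$,

$$\sum_jf_j(u)\,f_j^*(v)\,B_j(u+v)=0. \tag{10}$$

Let $\pi$ exchange coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$. Both reflection and complex conjugation act on $(A_j)$ as $\pi$. So $\mathcal V$ is invariant under $f\mapsto\pi f^-$ and $f\mapsto\pi\bar f$. Taking $f^*=\pi f^-$ and $v=-u$ in (10) gives

$$f_1f_2=f_3f_4\qquad\text{for all }f\in\mathcal V. \tag{11}$$

**Step 2: If $\mathcal V$ has rank at least two, then (a) holds.** Choose a non-zero $f\in\mathcal V$ with $f_2=0$. By (11), one of $f_3,f_4$ is zero. After mirroring the second network if necessary, $f_4=0$. Then (10) gives

$$f_1(u)f_1(v)B(u+v)=f_3(u)f_3(v)\tilde B(u+v).$$

Thus $f_1$ and $f_3$ are both non-zero, and $m=f_3/f_1$ satisfies $m(u)m(v)=(B/\tilde B)(u+v)$. It follows that $m'/m$ is constant. Evaluating $B/\tilde B$ and its derivative at $0$ gives $m(u)=\pm e^{itu}$ with $t$ real.

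After a translation and a change of sign, $m=1$ and $B=\tilde B$. Now (9) gives $B(u+\cdot)(A-\tilde A)=0$ for a dense set of $u$. Since $B\ne0$ near $0$, we conclude that $A=\tilde A$.

**Step 3: If $\mathcal V$ has rank one, the phases are analytic.** Take a non-zero $f\in\mathcal V$. After dividing by an entire function with prescribed zeros, we may assume that its coordinates have no common real zero.

The vector $\pi\bar f$ is pointwise a multiple of $f$ and has the same length. So $|f_1|=|f_2|$ and $|f_3|=|f_4|$. By (11), all four moduli are equal, and hence none vanishes. Dividing by an analytic square root of $f_1f_2$ gives

$$f=(e^{i\theta},e^{-i\theta},e^{i\tilde\theta},e^{-i\tilde\theta}),$$

with $\theta$ and $\tilde\theta$ real-valued and analytic.

The vector $\pi f^-$ is also a multiple of $f$. Comparing the products of the first two coordinates shows that the multiplier is a constant $\varepsilon=\pm1$. Hence $\theta-\theta(0)$ and $\tilde\theta-\tilde\theta(0)$ are odd, and $e^{2i\theta(0)}=e^{2i\tilde\theta(0)}=\varepsilon$. Divide $f$ by $e^{i\theta(0)}$, and change the sign of $\tilde\phi$ if necessary. After renaming the phases, we have

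$$f=(e^{i\theta},\varepsilon e^{-i\theta},e^{i\tilde\theta},\varepsilon e^{-i\tilde\theta}),\qquad\theta,\tilde\theta\text{ odd}.$$

Define $g,h$ and the real functions $R,I$ by

$$A=e^{i\theta}(g+h),\quad g^-=\varepsilon g,\quad h^-=-\varepsilon h,\qquad e^{i(\theta(u)+\theta(v))}B(u+v)=R+iI,$$

and likewise with tildes. The coefficients of $2h=e^{-i\theta}A-\varepsilon e^{i\theta}A^-$ annihilate $\mathcal V$. By (8) and regularity, $h$ is supported in $\{0\}$.

Equation (10) now says that $R=\tilde R$. Equation (9) says that, for every $u$,

$$R(u,\cdot)\,(g-\tilde g)+i\big[I(u,\cdot)\,h-\tilde I(u,\cdot)\,\tilde h\big]=0.$$

Regard this as a distribution in $(u,v)$, and substitute $u=\omega-v$. The result is a family of distributions in $v$ that is continuous in $\omega$, so it vanishes for each $\omega$. At $\omega=0$ we have $R=1$ and $I=\tilde I=0$. Hence

$$g=\tilde g,\qquad I(u,\cdot)\,h=\tilde I(u,\cdot)\,\tilde h\quad\text{for every }u. \tag{12}$$

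The left side of (2) equals $2R\,(g\otimes g+h\otimes h)+2iI\,(g\otimes h+h\otimes g)$. By (12) and the symmetry of $I$ and $\tilde I$, equation (2) reduces to

$$R\,(h\otimes h-\tilde h\otimes\tilde h)=0.$$

Now $R\neq0$ near the line $u+v=0$, and the support of $\tilde h$ is symmetric. So $\tilde h$ is also supported in $\{0\}$, and $h\otimes h=\tilde h\otimes\tilde h$. Thus $\tilde h=\pm h$.

A smooth function that annihilates a non-zero distribution supported at $0$ must vanish there. So (12) gives

$$\tilde h=\pm h\neq0\quad\Longrightarrow\quad\tilde I(u,0)=\pm I(u,0)\ \text{ for all }u, \tag{13}$$

with matching signs.

**Step 4: Three cases.** A translation adds a linear function to the phase and leaves $g,h,R,I$ unchanged. Mirroring the second network and scaling it by $\varepsilon$ changes the signs of $\tilde\theta,\tilde h,\tilde I$, and leaves $\tilde g,\tilde R$ unchanged.

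Translate so that both biases have mean zero. By Lemma 2, the even functions $p=\theta'$ and $\tilde p=\tilde\theta'$ give the same invariants (4). In particular,

$$p^2-\tilde p^2=d\triangleq\tilde\nu_2-\nu_2. \tag{14}$$

We will use the following observation twice. Let $\vartheta$ be odd, analytic and not linear. Then $u\mapsto\vartheta(u)+\vartheta(\omega-u)$ is non-constant for all small $\omega\ne0$, since otherwise $\vartheta'$ would have arbitrarily small periods.

*Case 1: $p$ is constant.* By (14), so is $\tilde p$. Translate again so that $\theta=\tilde\theta=0$. Then $R=\tilde R$ means $\operatorname{Re}B=\operatorname{Re}\tilde B$.

If $h=0$, then $A=\tilde A=g$, which is (b). If $h\neq0$, mirror so that $\tilde h=h$. Then $A=\tilde A$, and (13) gives $\operatorname{Im}B=\operatorname{Im}\tilde B$. This is (a).

*Case 2: $p$ is non-constant and $d=0$.* By analyticity $\tilde p=\pm p$, so after mirroring $\tilde\theta=\theta$. Then

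$$\operatorname{Re}\big[e^{i(\theta(u)+\theta(\omega-u))}(B-\tilde B)(\omega)\big]=0\quad\text{for all }u.$$

By the observation, $B=\tilde B$ near $0$, and hence everywhere. If $\tilde h=h$, we have (a).

Otherwise $\tilde h=-h\ne0$, and (12) gives $I(u,\cdot)h=0$. In particular $I(u,0)=0$, so $W=e^{i\theta}B$ is real, and therefore even. We then have

$$I(u,v)=W(u+v)\sin\big(\theta(u)+\theta(v)-\theta(u+v)\big),\qquad\partial_vI(u,0)=W(u)\big(p(0)-p(u)\big).$$

The last expression is non-zero for some $u$. So $v\,h(v)=0$, that is, $h=2\pi c\,\delta$ for a constant $c$. Since $h$ is even, $g$ is odd. Finally,

$$A-\tilde A=4\pi c\,\delta,\qquad AB=Wg+2\pi c\,\delta.$$

Thus $\tilde\phi=\phi-2c$ and $\phi*\eta-c$ is odd, which is (c).

*Case 3: $p$ is non-constant and $d\neq0$.* If $h\neq0$, then (13) and $R=\tilde R$ would give $|B|=|\tilde B|$, and so $d=0$. Hence $h=\tilde h=0$.

Put $p_\pm=p\pm\tilde p$. By (14), $p_+p_-=d$. So both functions are non-constant and nowhere zero, and

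$$pp''-\tilde p\tilde p''=-p_+'p_-'=d\,(p_\pm'/p_\pm)^2,\qquad2(p^4-\tilde p^4)=d\,(p_+^2+p_-^2).$$

Equality of the second invariants in (4) therefore reads

$$(p_\pm'/p_\pm)^2+p_+^2+p_-^2+\alpha_+p_++\alpha_-p_-+\alpha_0=0,$$

with real constants $\alpha_\pm,\alpha_0$. Substituting $p_\mp=d/p_\pm$ gives

$$p_\pm'^{\,2}=Q_\pm(p_\pm), \tag{15}$$

where each $Q_\pm$ is a real quartic with leading coefficient $-1$.

We now integrate (15). Let $y_0=p_+(0)$. Since $p_+$ is even, $Q_+(y_0)=0$. Since $p_+$ is a non-constant solution of $y''=Q_+'(y)/2$ with $y'(0)=0$, we have $Q_+'(y_0)\ne0$. By direct substitution,

$$P=\frac{Q_+'(y_0)}{4(p_+-y_0)}+\frac{Q_+''(y_0)}{24}$$

satisfies $P'^2=4P^3-g_2P-g_3$ for some real $g_2,g_3$. It has a pole at $0$, so $P=\wp$. Solving for $p_+$ and using $p_-=d/p_+$, we get

$$p_\pm=p_\pm(0)+\frac{r_\pm}{\wp-e_\pm},$$

with real constants $r_\pm\neq0$ and $e_+\ne e_-$.

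Both sides of (15) are now rational functions of $\wp$. Comparing their fourth-order poles at $e_\pm$ gives $4e_\pm^3-g_2e_\pm-g_3=-r_\pm^2$. Thus $(e_\pm,-ir_\pm)$ are non-singular points of the cubic. Choose $a,b$ with

$$(\wp,\wp')(a)=(e_+,-ir_+),\qquad(\wp,\wp')(b)=(e_-,-ir_-).$$

This is an elliptic datum. By (7),

$$p=p(0)+(\arg F_a)'+(\arg F_b)',\qquad\tilde p=\tilde p(0)+(\arg F_a)'-(\arg F_b)'.$$

Translations remove the constants $p(0)$ and $\tilde p(0)$. Then $A=GF_aF_b$ and $\tilde A=GF_aF_{-b}$, where $G=g/|F_aF_b|$ is even or odd.

It remains to find the bias densities. Fix a small $\omega\neq0$, and let

$$X(u)=\frac{F_a(u)F_a(\omega-u)}{F_a(-u)F_a(u-\omega)}.$$

Define $Y$ in the same way from $F_b$. By the observation, $X$ and $Y$ are non-constant. The identity $R=\tilde R$ becomes

$$B(\omega)\,XY+B(-\omega)=\tilde B(\omega)\,X+\tilde B(-\omega)\,Y.$$

By Lemma 4, the same relation holds with $H_{a,b},H_{a,-b}$ in place of $B,\tilde B$.

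The functions $1,X,Y,XY$ span a space of dimension at least three. Indeed, if $Y$ is an affine function of $X$, then $XY$ is a polynomial of degree two in $X$. The two relations are therefore proportional:

$$\frac{B(\omega)}{H_{a,b}(\omega)}=\frac{B(-\omega)}{H_{a,b}(-\omega)}=\frac{\tilde B(\omega)}{H_{a,-b}(\omega)}\triangleq Z(\omega).$$

By analytic continuation, this holds along all of $\mathbb R$. The function $Z$ is even. It has no poles, because $H_{a,b}$ and $H_{a,-b}$ have no common zero. This is (d).

Elementary moves preserve the variance, and Case 3 requires $d\ne0$. This proves the assertion about equal variances and completes the proof of Theorem 1. ∎

### E. Identifiability

*Proof of Corollary 1.* By Step 2, we may assume that $\mathcal V$ has rank one. By Step 3, $A^-/A=\varepsilon e^{-2i\theta}$ almost everywhere on $\{u\ne0:A(u)\neq0\}$. This set has positive measure.

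Under the first hypothesis, the ratio equals $\pm e^{itu}$ for some real $t$. Since $\theta$ is analytic, it is linear. So we are in Case 1, which gives (a) or (b). This covers $(z)_+^\alpha$ for integer $\alpha$.

For non-integer $\alpha$, the ratio is $e^{i\pi(\alpha+1)\operatorname{sgn}u}$, which has a jump at $0$. So $\mathcal V$ cannot have rank one. ∎

*Proof of Corollary 2.* Under either condition, $\eta$ is symmetric about its mean. Alternative (c) arose only in Case 2, with $\eta$ centered and $e^{i\theta}B$ real. As $B$ is then real, this would force $\theta=0$, contrary to the hypothesis of that case. It remains to exclude (d).

We use the following classical fact [14, Theorem 7.1.1]. A characteristic function that is analytic near $0$ is analytic in a horizontal strip, possibly a half-plane or the whole plane, and is given there by its Fourier integral. The points where the boundary of this strip meets the imaginary axis are singular.

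Suppose that (5) holds. Under either condition $B$ is entire, so

$$\tilde B=B\,H_{a,-b}/H_{a,b}$$

is meromorphic on $\mathbb C$, with poles contained in $\mathcal P=a+b+\Lambda$.

1. Let $\eta$ be Gaussian, so that $B$ has no zeros. Then $\mathcal P$ is the pole set of the even function $Z$, and so $\mathcal P=-\mathcal P$. It is also the pole set of $\tilde B$, whose zero set is $\mathcal P-2b$.

   The strip of $\tilde B$ is therefore bounded on both sides, by points $it_1,-it_2\in\mathcal P$ with $t_1,t_2>0$. In particular $i(t_1+t_2)\in\Lambda$. Since $2b\in i\mathbb R+\Lambda$, the zero set meets the imaginary axis, and it is invariant under translation by $i(t_1+t_2)$. So $\tilde B$ has a zero $it$ with $-t_2<t<t_1$. But there $\tilde B(it)=\int e^{t\gamma}\tilde\eta(\gamma)\,d\gamma>0$, a contradiction.

2. Let $\eta$ have compact support, and let both densities be symmetric. Since $Z$ is even, each of $H_{a,\pm b}$ is even up to an exponential factor. Their zero sets are therefore symmetric. By Lemma 3, $a+b$ and $a-b$ are then distinct elements of order two in $\mathbb C/\Lambda$. Hence $\Lambda$ has rank two.

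   The image of $i\mathbb R$ in $\mathbb C/\Lambda$ has at most one element of order two, and it contains the difference $2b$. It therefore contains neither $a+b$ nor $a-b$. So $\tilde B$ has no pole on the imaginary axis, and by the classical fact it is entire. Consequently $B$ vanishes on $\mathcal P$, which has at least $cr^2$ points in a large disc of radius $r$. This contradicts Jensen's formula, because $B$ has exponential type. ∎
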